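\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\emf}{\epsilon^{*}_N}
\newcommand{\edec}{\epsilon^{\mathrm{dec}}_N}

\begin{document}
\title{Sharp Nash Gaps for Partially Reversible Investment\\ in a Stationary Market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately the mean-field game (MFG) solution of Cao and Guo for partially reversible investment solves the $N$-player game. Companies start from the limiting distribution, the price depends on current production, and the contraction condition of Cao and Guo holds. For irreversibility and interaction strength bounded away from zero, and apart from one value of the drift-to-variance ratio, the largest gain from deviating is comparable to expected revenue times a Herfindahl-type index. It has order $1/N$ for fixed parameters, which improves the known $O(1/\sqrt N)$. Its worst case over the degree of irreversibility can be much larger: relative to revenue, it has order $N^{-1/4}$ in their numerical example. When revenue and supply stay bounded in the irreversible limit and the contraction is uniform, the paper also finds the exact order of the smallest gap among all decentralized profiles. In this range the MFG solution is optimal in order, uniformly, if and only if the Cobb--Douglas exponent is at least $1/2$. For an open set of parameters, no decentralized profile achieves $1/\sqrt N$ uniformly in the irreversibility.
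\end{abstract}

\section{Introduction}

Investment with costly reversal is among the few singular control problems that, like the fuel follower problem \cite{BSW}, can be solved explicitly. A company buys capacity at price $p$ and resells it at price $p(1-\lambda)$, and its best policy is to keep production inside an interval $[x_b,x_s]$. See \cite{AE} and \cite{GP}. The parameter $\lambda\in(0,1)$ is the degree of irreversibility.

Mean-field games (MFGs), introduced in \cite{HMC} and \cite{LL}, carry such solutions over to competitive markets. Cao and Guo \cite{CG} solve the MFG for partially reversible investment, and show that its solution is an $\epsilon$-Nash equilibrium ($\epsilon$-NE) for $N$ companies with $\epsilon=O(1/\sqrt N)$. The same rate appears for other games with singular controls in \cite{CDGL} and \cite{CGL}. For stationary games with general diffusions and one-sided controls, \cite{CDF} proves that $\epsilon\to0$.

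These are upper bounds for fixed parameters. The proof in \cite{CG} uses the boundedness of $[x_b,x_s]$, while the sensitivity analysis in the same paper shows that $x_s$ grows rapidly with $\lambda$. The limiting distribution is a power law cut off at $x_s$. Thus resale is the only force that keeps a few companies from becoming very large. One may ask how much irreversibility the approximation can bear, and whether some other policy, using equally little information, can bear more.

\paragraph{Our work.}
We answer both questions for companies that start from the limiting distribution and face the price set by their opponents' current production. Remark \ref{rmk:model} relates this to the formulation in \cite{CG}, whose contraction condition we assume throughout. Let $\delta$ and $\gamma$ be the drift and volatility of production, let revenue be proportional to $x^\alpha$, and put
\[
\beta=1-\alpha,\qquad k=1-\frac{2\delta}{\gamma^2}.
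\]
The \emph{Nash gap} of a profile is the least $\epsilon$ for which it is an $\epsilon$-NE. Theorem \ref{thm:mfg} shows that the gap $\emf$ of the MFG solution satisfies
\[
\emf\asymp R\cdot\E\big[U\min(U/N,1)\big].
\]
Here $R$ is the expected revenue rate, and $U$ is a company's contribution to supply divided by its mean. The lower bound needs $k\ne\alpha$, with $\lambda$ and the interaction strength bounded away from zero. The constants do not deteriorate as $\lambda\to1$. So the gap has order $1/N$ for each fixed market, but the worst case of $\emf/R$ over $\lambda$ has order $N^{-(k-\beta)/\beta}$ when $\beta<k<2\beta$. When $0\le k\le\beta$ it does not tend to zero at all.

Our main result, Theorem \ref{thm:dec}, concerns all \emph{decentralized} profiles, in which each company uses only its own information. They may be asymmetric, randomized and history dependent, and may depend on $N$. Assume $k>\max(\alpha,\beta)$, which says that mean revenue and mean supply stay bounded as $\lambda\to1$, and let the contraction constant stay in a compact subset of $(0,1)$. We find the order of the smallest gap $\edec$ jointly in $N$ and $\lambda$, for $\lambda$ away from zero. For $\alpha\ge1/2$ it is that of $\emf$. For $\alpha<1/2$,
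\[
\sup_\lambda\emf\asymp N^{-\frac{k-\beta}{\beta}},
\qquad
\sup_\lambda\edec\asymp N^{-\frac{k-\alpha}{2-3\alpha}},
\]
and the second rate is strictly faster. It is attained by letting very large companies leave the market. With $\alpha=1/3$ and $\gamma^2=8\delta$, the two rates are $N^{-1/8}$ and $N^{-5/12}$.

\paragraph{Approximation error and market concentration.}
The rate $O(1/N)$ is known for linear-quadratic games \cite{HY}. Lower bounds on the gap of the MFG policy are given in \cite{YGH} for finite-state examples, where the population dynamics amplify sampling errors. Here the dynamics are uncoupled, and the slow rates come from the size distribution.

The role of large companies has been recognized in economics. The approximation theory for oblivious equilibria \cite{WBV} assumes a light-tail condition. Gabaix \cite{Gabaix} relates aggregate volatility to the Herfindahl index, and shows that it decays slowly under Pareto tails. In an MFG of irreversible investment, \cite{ABF} derives a Pareto law and studies a Herfindahl index for the continuum of firms. We take from these works the idea that concentration governs price fluctuations. Our contribution is to determine what those fluctuations are worth to a deviating company, and how far any decentralized profile can reduce that value.

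\paragraph{Outline of the paper.}
Section \ref{sec:setup} recalls the MFG solution and sets up the $N$-player game. Section \ref{sec:mfg} computes the gap of the MFG solution and its dependence on the parameters. Section \ref{sec:dec} treats general decentralized profiles.

\section{Problem formulation}\label{sec:setup}

\subsection{Preliminary: the MFG solution}

Fix $\gamma>0$, $0<\delta<r$ and $\alpha\in(0,1)$, and define $\beta$ and $k<1$ as above. The stronger condition $2\delta+\gamma^2<r$ of \cite{CG} is allowed but not needed. A production level evolves as
\begin{equation}\label{eq:dyn}
dx_t=x_t(\delta\,dt+\gamma\,dW_t)+d\xi^+_t-d\xi^-_t,
\end{equation}
where $\xi^+$ and $\xi^-$ are cumulative purchases and sales. At price $\rho$ the revenue rate is $\bar c\rho x^\alpha$. Capacity costs $p$ and resells for $pq$, where $q=1-\lambda$. Profits are discounted at rate $r$.

We use the following facts from \cite{GP} and \cite[Sections 2.1 and 3.1]{CG}. For $\bar c\rho=p=1$ the value function $v$ is $C^2$, and there are $0<x_b<x_s<\infty$ such that
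\begin{equation}\label{eq:hjb}
\begin{gathered}
rv=x^\alpha+\delta xv'+\tfrac12\gamma^2x^2v''\quad\text{and}\quad q\le v'\le1\quad\text{on }[x_b,x_s],\\
v'(x_b)=1,\qquad v'(x_s)=q,\qquad v''(x_b)=v''(x_s)=0.
\end{gathered}
\end{equation}
The optimal state $X$ is geometric Brownian motion reflected in $[x_b,x_s]$. Its limiting distribution $\mu^*$ has density proportional to $x^{-k-1}$ there. For $X_0\sim\mu^*$, set
\[
y_0=x_s/x_b,\qquad R=\E X_0^\alpha,\qquad Q=\E X_0^\beta,\qquad U=X_0^\beta/Q.
\]

For general $\bar c\rho$ and $p$, the optimal state is $(\bar c\rho/p)^{1/\beta}X$. With inverse demand $a_0-a_1x^\beta$, the consistency condition of the MFG is therefore $\rho=a_0-\chi\rho$, and
\[
\rho^*=\frac{a_0}{1+\chi},\qquad\text{where }\chi=\frac{a_1\bar c\,Q}{p}.
\]
We call $\chi$ the interaction strength. The contraction condition of \cite{CG} is $0<\chi<1$, and we always assume it. We choose units of capacity and money so that $\bar c\rho^*=p=1$. Since $a_0/2<\rho^*<a_0$, for fixed $a_0,\bar c,p$ this changes payoffs by a factor bounded above and below. The remaining parameters are $\lambda$ and $\chi$.

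\subsection{Formulation of the $N$-player game}

Let $N\ge2$. Company $i$ has an initial level $X^i_0\sim\mu^*$, a Brownian motion $W^i$, and a private random variable available at time $0$. All of these are independent. They generate the augmented filtration $\F^i$ of company $i$, and $\F=(\mathcal F_t)$ is the augmented filtration generated by all companies.

An \emph{admissible state} for company $i$ is a solution $x\ge0$ of \eqref{eq:dyn}, driven by $W^i$ and with $x_{0-}=X^i_0$. The controls $\xi^\pm$ are $\F$-adapted, nondecreasing and c\`adl\`ag, with $\xi^\pm_{0-}=0$ and $\E\int e^{-rt}d\xi^+_t<\infty$. Integrals include time $0$. Buying and selling at once only wastes money, so we take $\xi^\pm$ to be the minimal decomposition of $\xi=\xi^+-\xi^-$. Write
\[
\av f=\E\int_0^\infty e^{-rt}f_t\,dt,\qquad
\cost(x)=\E\int_0^\infty e^{-rt}(d\xi^+_t-q\,d\xi^-_t),\qquad
J(x;\pi)=\av{\pi x^\alpha}-\cost(x).
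\]
Under a profile $(x^1,\dots,x^N)$, company $i$ faces the average inverse demand of its opponents. Divided by $\rho^*$, this price is
\begin{equation}\label{eq:price}
\pi^i_t=1+\chi-\frac{\chi}{(N-1)Q}\sum_{j\ne i}(x^j_t)^\beta\le 2,
\end{equation}
and the payoff of company $i$ is $J(x^i;\pi^i)$.

\begin{defn}[Nash gap]
The Nash gap of a profile is
\[
\max_i\ \sup_x\ \big[J(x;\pi^i)-J(x^i;\pi^i)\big],
\]
where $x$ runs over the admissible states of company $i$. The profile is decentralized if each $x^i$ is $\F^i$-adapted. We write $\edec$ for the infimum of the gap over decentralized profiles, and $\emf$ for the gap of the MFG profile $(X^1,\dots,X^N)$, in which every company reflects in $[x_b,x_s]$.
\end{defn}

\begin{remark}\label{rmk:model}
In \cite{CG} the price is written with limiting levels $x^j_\infty$. A reflected diffusion converges only in law, so this needs an interpretation. The estimate there uses that these levels are independent with law $\mu^*$, which is true of the $X^j_t$ at every time. If the $x^j_\infty$ are instead draws independent of everything observed, they integrate out and the MFG profile has gap zero. If they are independent draws announced at time $0$, Theorem \ref{thm:mfg} holds with the same proof, taking $Y_j=(x^j_\infty)^\beta/Q$. The additional requirement $\av{x^2}<\infty$ of \cite{CG} is preserved by all our constructions.
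\end{remark}

Positive constants $c,C$ may change from line to line. They depend only on $\delta,\gamma,r,\alpha$ and on the bounds $\lambda_0,\chi_0,\chi_1\in(0,1)$ in the statements. They never depend on $N$, $\lambda$ or $\chi$. We write $f\asymp g$ for $cg\le f\le Cg$.

\subsection{Basic estimates}

We drop the company index when possible, and allow auxiliary states to have any bounded $\mathcal F_0$-measurable initial level. Let $G_t=\exp((\delta-\gamma^2/2)t+\gamma W_t)$, with running maximum $\overline G_t$ and running minimum $\underline G_t$. Then
\[
x=Gz,\qquad z=x_{0-}+z^+-z^-,\qquad dz^\pm=G^{-1}d\xi^\pm.
\]
Since $e^{-rt}G_t=(r-\delta)\E[\int_t^\infty e^{-ru}G_u\,du\mid\mathcal F_t]$, optional projection and Fubini's theorem give $\E\int e^{-rt}d\xi^\pm_t=(r-\delta)\av{Gz^\pm}$. Both are finite, because $z^-\le x_{0-}+z^+$. Hence $\av x<\infty$, payoffs are finite by Young's inequality, and
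\begin{align}
\cost(x)&=\lambda\,\E\int e^{-rt}d\xi^+_t+q\big[(r-\delta)\av x-\E x_{0-}\big]\label{eq:cost1}\\
&=\lambda\,\E\int e^{-rt}d\xi^-_t+(r-\delta)\av x-\E x_{0-}.\label{eq:cost2}
\end{align}
The function $(a,b)\mapsto(b-a)_+$ is convex and submodular. Summing it over partitions and using \eqref{eq:cost1}, we see that $\cost$ is convex and
\begin{equation}\label{eq:submod}
\cost(x\wedge x')+\cost(x\vee x')\le\cost(x)+\cost(x').
\end{equation}

Part (b) below is the usual first-order condition of singular control; compare \cite{RS}.

\begin{lem}\label{lem:basic}
\begin{itemize}
\item[(a)] $G_t/\overline G_t\le X_t/X_0\le G_t/\underline G_t$. If $0<\sigma<k$, then $\E[X_t^\sigma\mid X_0]\le\frac{k}{k-\sigma}X_0^\sigma$.
\item[(b)] Every admissible state satisfies $\cost(x)\ge\av{\alpha X^{-\beta}(x-x_{0-}G)}$. Equality holds for $x=\ell X$, where $\ell\ge0$ is bounded and $\mathcal F_0$-measurable.
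\item[(c)] $c\le x_b^\beta\le\alpha/(r-\delta)$ and $1/q\le y_0^\beta\le C/q$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $u$ be the last visit to $x_b$ up to time $t$, or $0$ if there is none. Nothing is bought on $(u,t]$ and $X_u\le X_0$, so $X_t\le X_0G_t/G_u$. The lower bound is symmetric. By time reversal, $G_t/\underline G_t$ has the law of $\overline G_t$, and $\log\overline G_\infty$ is exponential with rate $k$ when $k>0$.

(b) Differentiate the equation in \eqref{eq:hjb} and apply It\^o's formula to $e^{-rt}G_tv'(X_t)$. The reflection terms vanish, since $v''=0$ at both thresholds. As $\delta<r$,
\begin{equation}\label{eq:shadow}
e^{-rt}G_tv'(X_t)=\E\Big[\int_t^\infty e^{-ru}G_u\,\alpha X_u^{-\beta}\,du\Bigm|\mathcal F_t\Big].
\end{equation}
Integrating against $dz^\pm$ gives $\E\int e^{-rt}v'(X_t)\,d\xi_t=\av{\alpha X^{-\beta}(x-x_{0-}G)}$. The left side is at most $\cost(x)$ because $q\le v'\le1$. There is equality for $\ell X$, which buys only when $v'(X)=1$ and sells only when $v'(X)=q$.

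(c) Use \eqref{eq:shadow} at $t=0$ with $X$ started from each threshold. The bounds $x_b\le X\le x_s$ give $x_b^\beta\le\alpha/(r-\delta)\le qx_s^\beta$. Part (a) gives $x_b^\beta\ge\alpha\av{G^\alpha\underline G^\beta}$ and $qx_s^\beta\le\alpha\av{\overline G}$. The last quantity is finite by Doob's inequality with an exponent close to $1$.
\end{proof}

\section{Nash gap of the MFG solution}\label{sec:mfg}

\subsection{Two-sided estimate}

Let $\phi(a)=\min(a^2,|a|)$. It satisfies $\phi(a+b)\le4\phi(a)+4\phi(b)$ and is comparable to the convex function $\sqrt{1+a^2}-1$. So Jensen's inequality holds for $\phi$ up to a constant. Define
\[
H_N=N\,\E\phi(U/N)=\E\big[U\min(U/N,1)\big]\in[c/N,\,1].
\]
Here $U/N$ is a company's share of the expected total supply. Thus $H_N$ is an expected Herfindahl index, in which a share above $1$ is not squared. We first record a standard type of moment estimate.

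\begin{lem}\label{lem:sum}
Let $\zeta_1,\dots,\zeta_n$ be independent, integrable and centered, and let $\Sigma=\sum_j\E\phi(\zeta_j)$. Then $c\min(1,\Sigma)\le\E\phi(\sum_j\zeta_j)\le C\Sigma$.
\end{lem}

\begin{proof}
Put $S=(\sum_j\zeta_j^2)^{1/2}$. By symmetrization, attaching independent random signs to the $\zeta_j$ changes $\E\phi(\sum_j\zeta_j)$ by a bounded factor. Given the $\zeta_j$, the signed sum has second moment $S^2$ and, by Khintchine's inequality, absolute mean at least $cS$. Therefore $\E\phi(\sum_j\zeta_j)\asymp\E\phi(S)$. The upper bound follows from $\phi(S)\le\sum_j\phi(\zeta_j)$. For the lower bound,
\[
\sum_j\phi(\zeta_j)\,\one\Big\{\sum_{l<j}\zeta_l^2\le1\Big\}\le2\phi(S),
\]
since the last term with nonzero indicator is at most $\phi(S)$, and the earlier ones add up to at most $\min(1,S^2)$. By independence, $\Sigma\,\PP(S\le1)\le2\E\phi(S)$. Also $\PP(S>1)\le\E\phi(S)$. Hence $\E\phi(S)\ge\min(1/2,\Sigma/4)$.
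\end{proof}

A deviating company cannot simply adjust its level to the price. That would incur a first-order trading cost, while the gain is of second order. The next lemma instead rescales the trades that the company makes anyway. It applies to any decentralized profile.

\begin{lem}\label{lem:dev}
Let $\chi\ge\chi_0$ and consider a decentralized profile. For the state $x=x^1$ of company $1$, put
\[
w_t=\min\big(x_t,|x_t-X_0G_t|\big),\qquad
\omega(t)=e^{-rt}\E\big[x_t^{-\beta}w_t\big],\qquad
\Lambda=\int_0^\infty\omega(t)\,dt,
\]
with $x^{-\beta}w=0$ where $x=0$. Suppose $\Lambda>0$. For $j\ne1$ let
\[
Y_j=\frac1{\Lambda Q}\int_0^\infty\omega(t)\,\E\big[(x^j_t)^\beta\mid X^j_0\big]\,dt,
\]
and let $Y_j'$ be an independent copy of $Y_j$. Then the Nash gap is at least
\[
c\,\Lambda\min\Big\{1,\ \sum_{j\ne1}\E\phi\Big(\frac{Y_j-Y_j'}{N}\Big)\Big\}.
\]
\end{lem}

\begin{proof}
The $Y_j$ are integrable because $\av{(x^1)^\alpha(x^j)^\beta}<\infty$. Let $\eta$ be a function of the opponents' initial levels with $\E\eta=0$ and $|\eta|\le1/2$. Company $1$ deviates to
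\[
x+\eta w=G\,(z+\eta F(z)),\qquad F(z)=\min(z,|z-X_0|).
\]
Since $F$ is $1$-Lipschitz, pathwise $dF(z)=g\,dz$ with $|g|\le1$. The new purchases and sales are therefore $(1+\eta g)\,d\xi^\pm$. As $F(X_0)=0$ and $w\le x$, the deviation is admissible. Its pathwise cost is affine in $\eta$, with integrable coefficients independent of $\eta$. Hence $\cost(x+\eta w)=\cost(x)$.

Taylor's formula and $w\le x$ give
\[
0\le x^\alpha+\alpha\eta x^{-\beta}w-(x+\eta w)^\alpha\le2\alpha\eta^2x^{-\beta}w.
\]
The pair $(\pi^1,\eta)$ is independent of $(x,w)$, and $\pi^1\le2$. So the gain is at least
\[
\alpha\Lambda\big(\E[\eta\Delta]-4\E\eta^2\big),\qquad
\Delta=-\frac{\chi}{N-1}\sum_{j\ne1}(Y_j-\E Y_j).
\]
Let $m$ be a median of $\Delta$, let $h$ be $\Delta-m$ clipped to $[-1,1]$, and take $\eta=(h-\E h)/8$. Let $(h',\Delta')$ be an independent copy of $(h,\Delta)$. Then $(h-h')(\Delta-\Delta')\ge(h-h')^2$, so $\operatorname{Cov}(h,\Delta)\ge\operatorname{Var}h$ and the gain is at least $\alpha\Lambda\operatorname{Cov}(h,\Delta)/16$.

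Given $\Delta$, the copy $\Delta'$ lies weakly on the other side of $m$ with probability at least $1/2$. Thus
\[
\operatorname{Cov}(h,\Delta)=\tfrac12\E[(h-h')(\Delta-\Delta')]\ge\tfrac14\E\phi(\Delta-m)\ge c\,\E\phi(\Delta).
\]
The last step uses $\phi(m)\le C\E\phi(\Delta-m)$, which is Jensen's inequality. Lemma \ref{lem:sum} completes the proof.
\end{proof}

\begin{thm}\label{thm:mfg}
For all $N\ge2$ and $\lambda,\chi\in(0,1)$, we have $\emf\le CRH_N$. If moreover $k\ne\alpha$, $\lambda\ge\lambda_0$ and $\chi\ge\chi_0$, then
\[
\emf\asymp R\,H_N.
\]
\end{thm}

\begin{proof}
\textbf{Step 1. Upper bound.} For real $a$, let
\[
\Psi(a)=\sup_{Z\ge0}\big\{a(Z^\alpha-1)-\alpha(Z-1)\big\}=\beta a_+^{1/\beta}+\alpha-a.
\]
Since $\Psi(1)=\Psi'(1)=0$, we have $\Psi(a)\le C\phi(a-1)$ on any fixed half-line $a\le M$. For any deviation $x$, Lemma \ref{lem:basic}(b) gives
\[
J(x;\pi^1)-J(X;\pi^1)\le\av{\pi^1(x^\alpha-X^\alpha)-\alpha X^{-\beta}(x-X)}\le\av{X^\alpha\Psi(\pi^1)}.
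\]
Now $\pi^1_t-1$ is independent of $X=X^1$, and is a sum of $N-1$ independent copies of $\chi(1-U)/(N-1)$. By Lemma \ref{lem:sum}, the right side is at most $CRH_N$.

\medskip\noindent\textbf{Step 2. A fixed share of revenue comes from companies that trade.} We apply Lemma \ref{lem:dev} to the MFG profile. Clearly $\omega(t)\le e^{-rt}R$. We claim that $\omega\ge cR$ on $[1,2]$, so that $\Lambda\asymp R$.

If $k>\alpha$, the form of $\mu^*$ gives $\E[X_0^\alpha;X_0\le2x_b]\ge cR$. When $X_0\le2x_b$ and $G_t\le1/4$, we have $w_t\ge X_t/2$ and $X_t\ge X_0/2$. If $k<\alpha$, then $\E[X_0^\alpha;X_0\ge x_s/2]\ge cR$. When $X_0\ge x_s/2$ and $G_t\ge\max(4,\overline G_t/2)$, we have $w_t=X_t\ge X_0/2$ by Lemma \ref{lem:basic}(a). In both cases the condition on $G$ is independent of $X_0$, and has probability at least $c$ for $t\in[1,2]$. The claim follows.

\medskip\noindent\textbf{Step 3. Initial size predicts supply.} We have $Y_j=Y(X^j_0)$, where $Y$ is nondecreasing because reflected paths are ordered by their starting points. Put $d=\lambda_0/4$. Lemma \ref{lem:basic}(c) gives $\log y_0\ge4d$. Let $\hat a$ denote the point of $I=[x_be^d,x_se^{-d}]$ nearest to $a$. On the event $\{\sup_{t\le2}|\log G_t|<d\}$, no path started in $I$ is reflected by time $2$. Together with monotonicity and Step 2, this gives
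\[
|Y(a)-Y(b)|\ge c\,|\hat a^\beta-\hat b^\beta|/Q,\qquad a,b\in[x_b,x_s].
\]
Fix $a$. The set $I_a=\{b\in[x_b,x_s]:|\log\hat b-\log\hat a|<d/2\}$ is an interval of logarithmic length at most $2d$. Its complement in $[x_b,x_s]$ contains an adjacent interval of logarithmic length $d$, of mass at least $\frac12e^{-3|k|d}\mu^*(I_a)$. Hence $\mu^*(I_a)\le1-c$. For $b\notin I_a$ we have $|Y(a)-Y(b)|\ge ca^\beta/Q$. It follows that
\begin{equation}\label{eq:spread}
\E\phi\Big(\frac{Y_j-Y_j'}N\Big)\ge c\,\E\phi(U/N)\qquad\text{and}\qquad\E|Y_j-Y_j'|\ge c.
\end{equation}
Since $H_N\le1$, Lemma \ref{lem:dev} yields $\emf\ge cRH_N$.
\end{proof}

\subsection{Sensitivity analysis of the gap}

\paragraph{Impact of $N$.}
For fixed parameters $U$ is bounded. So $\emf=O(1/N)$, and this order is exact if $k\ne\alpha$.

\paragraph{Impact of $\lambda$.}
Recall that $y_0\asymp(1-\lambda)^{-1/\beta}$, and define
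\[
V(T)=\int_1^Ts^{2\beta-k-1}\,ds.
\]
For $\lambda\ge\lambda_0$,
\begin{equation}\label{eq:H}
H_N\asymp
\begin{cases}
1/N,&k<0,\\
\min(1,y_0^k/N),&0<k<\beta,\\
V\big(y_0\wedge N^{1/\beta}\big)/N,&k>\beta.
\end{cases}
\end{equation}
Indeed, if $k<0$ then $Q\asymp x_s^\beta$ and $U\le C$. If $0<k<\beta$ then $Q\asymp y_0^{\beta-k}$ and $U\le Cy_0^k$. A fixed share of $\E U$ then comes from $X_0\ge x_s/2$, where $U\asymp y_0^k$. If $k>\beta$ then $Q\asymp1$ and $H_N\asymp\int_1^{y_0}s^{\beta-k-1}\min(s^\beta/N,1)\,ds$. The part of this integral beyond $N^{1/\beta}$ is at most $CN^{1-k/\beta}\le CV(N^{1/\beta})/N$.

\paragraph{Impact of $\delta$, $\gamma$ and $\alpha$.}
These parameters determine the worst case over $\lambda$. The discount rate affects only the constants.

\begin{cor}\label{cor:worst}
Let $k\ne\alpha$, and let $\chi\in[\chi_0,1)$ depend on $\lambda$ in any way. Then
\[
\sup_{0<\lambda<1}\frac{\emf}{R}\asymp
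\begin{cases}
N^{-1},&k<0\ \text{ or }\ k>2\beta,\\
N^{-1}\log N,&k=2\beta,\\
N^{-(k-\beta)/\beta},&\beta<k<2\beta,\\
1,&0\le k\le\beta.
\end{cases}
\]
\end{cor}

\begin{proof}
For $\lambda\le1/2$ we have $U\le C$, so $H_N\le C/N$. For $\lambda\ge1/2$, Theorem \ref{thm:mfg} and \eqref{eq:H} give the first three lines. Now let $\lambda\to1$. If $0<k\le\beta$, then $X_0$ is tight and $Q\to\infty$. If $k=0$, then $\log X_0$ is uniform and $U\asymp(X_0/x_s)^\beta\log y_0$. In both cases $U\to0$ in probability, so $H_N\ge1-\E[U;U\le N]\to1$.
\end{proof}

For $k\le\beta$, keeping $\chi<1$ as $\lambda\to1$ requires $a_1\to0$. For $k>\beta$ no such adjustment is needed. Lemma \ref{lem:basic}(c) gives $c\le Q\le\frac{\alpha}{r-\delta}\frac k{k-\beta}$. So with $a_0,a_1,\bar c,p$ fixed, $\chi$ stays in a compact subset of $(0,1)$ for all $\lambda$, provided that
\begin{equation}\label{eq:a1}
0<\frac{a_1\bar c\,\alpha k}{p(r-\delta)(k-\beta)}<1.
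\end{equation}
The example in \cite[Section 3.2]{CG} has $\delta=1$, $\gamma=2$, $r=3$, $\alpha=0.6$, $p=0.5$, $\bar c=a_0=1$ and $a_1=0.1$. There $k=0.5$, $\beta=0.4$, and the quantity in \eqref{eq:a1} is $0.3$. Varying $\lambda$ alone, we obtain $\sup_\lambda\emf/R\asymp N^{-1/4}$. This order is reached when $1-\lambda\asymp1/N$.

\section{Best decentralized approximation of the $N$-player game}\label{sec:dec}

Throughout this section we assume
\begin{equation}\label{eq:regime}
k>\max(\alpha,\beta),\qquad\lambda_0\le\lambda<1,\qquad\chi_0\le\chi\le\chi_1<1.
\end{equation}
In particular $R\asymp Q\asymp1$. Companies of size $T$ have frequency of order $T^{-k}$. They contribute $T^{2\beta-k}/N$ to the variance of the price, and $T^{\alpha-k}$ to expected revenue. We will show that removing them trades the first quantity for the second, and that no decentralized profile can do better.

The basic tool is a comparison with scaled copies of $X$. Let
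\[
D(Z)=\alpha(Z-1)-(Z^\alpha-1)\ge c\,\phi(Z-1),\qquad Z\ge0.
\]
For $\theta>0$ put $\ell=\theta^{1/\beta}$ and $Z=x/(\ell X)$. For any admissible $x$ and any event $A$ determined by $X_0$,
\begin{align}
J(x\wedge\ell X;\pi)-J(x;\pi)&\ge\ell\av{X^\alpha D(Z\vee1)}-\av{(\pi-\theta)_+x^\alpha}&&(\theta\ge1),\label{eq:up}\\
J(x\vee\ell\one_AX;\pi)-J(x;\pi)&\ge\ell\av{\one_AX^\alpha D(Z\wedge1)}-\av{(\theta-\pi)_+\one_AX^\alpha}&&(\theta\le1).\label{eq:down}
\end{align}
To see this, let $\tilde x$ be the modified state. It has initial level $X_0$. In the first case, \eqref{eq:submod} and Lemma \ref{lem:basic}(b) give
\[
\cost(x)-\cost(\tilde x)\ge\cost(x\vee\ell X)-\cost(\ell X)\ge\av{\alpha X^{-\beta}(x-\tilde x)}.
\]
The second case is the same, with $\ell\one_A$ for $\ell$ and $\wedge$ for $\vee$. Where $\tilde x\ne x$,
\[
\pi(\tilde x^\alpha-x^\alpha)+\alpha X^{-\beta}(x-\tilde x)=\ell X^\alpha D(Z)+(\theta-\pi)(\ell X)^\alpha(Z^\alpha-1),
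\]
and both inequalities follow.

\subsection{A profile with exit}

Removing large companies raises the mean price. The construction must therefore also find a new price path, consistent with the remaining supply.

\begin{prop}\label{prop:exit}
Under \eqref{eq:regime}, $\edec\le C\big(V(T)/N+T^{\alpha-k}\big)$ for every $T\in[1,y_0]$.
\end{prop}

\begin{proof}
Let $\mathcal K$ be the set of deterministic price paths with $1-\chi^2\le\pi\le1+\chi$. It is closed and convex in $L^1(e^{-rt}dt)$. The bounds in Steps 1 and 2 serve only for existence and may depend on $\lambda$.

\medskip\noindent\textbf{Step 1. Control problem for a given price path.} Fix $\pi\in\mathcal K$. By \eqref{eq:up} and \eqref{eq:down}, in maximizing $J(\cdot;\pi)$ over $\F^i$-adapted states we may assume
\begin{equation}\label{eq:sandwich}
(1-\chi^2)X^\beta\le x^\beta\le(1+\chi)X^\beta.
\end{equation}
By \eqref{eq:cost1} and \eqref{eq:cost2}, $\E\int e^{-rt}d\xi^\pm_t$ is then bounded along a maximizing sequence, uniformly in $\pi$.

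We use Koml\'os' theorem in the form of \cite[Lemma 3.5]{Kabanov}: a sequence of adapted nondecreasing processes with bounded expected total mass has a subsequence whose Ces\`aro means converge almost surely, weakly as measures, to such a process. Apply it to the pairs $e^{-rt}d\xi^\pm_t$ on $[0,\infty]$. The averaged states converge almost everywhere, and they are maximizing by concavity. By \eqref{eq:cost1}, bounded convergence and Fatou's lemma, the limit is a maximizer $x^\pi$. It is unique by strict concavity. Conditioning on the other companies' data shows that it is also optimal among $\F$-adapted states.

Compare $x^\pi$ with $x^\pi+h(x-x^\pi)$ and let $h\downarrow0$. Convexity of $\cost$ gives, for every admissible $x$,
\begin{equation}\label{eq:foc}
\cost(x)-\cost(x^\pi)\ge\av{\alpha\pi(x^\pi)^{-\beta}(x-x^\pi)}.
\end{equation}
Thus $J(x^\pi;\pi)-J(x;\pi)\ge\av{\pi(x^\pi)^\alpha D(x/x^\pi)}$. If $\pi_n\to\pi$ in $\mathcal K$, the bounded states $x^{\pi_n}$ form a maximizing sequence for $\pi$. Hence they converge to $x^\pi$ in measure, with respect to $e^{-rt}dt\otimes\PP$.

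\medskip\noindent\textbf{Step 2. A consistent price path.} Let $\tau=\inf\{t:X_t\ge Tx_b\}$ and
\[
\Gamma(\pi)_t=1+\chi-\frac\chi Q\,\E\big[(x^\pi_t)^\beta;t<\tau\big].
\]
By \eqref{eq:sandwich}, $\Gamma$ maps $\mathcal K$ into itself. It is continuous by Step 1. The expectation equals $\E(x^\pi_{t\wedge\tau})^\beta-\E[(x^\pi_\tau)^\beta;\tau\le t]$. The second term is monotone and bounded. By It\^o's formula, the first has variation on bounded intervals bounded uniformly in $\pi$, since $x^\pi$ stays in a compact subset of $(0,\infty)$ and its expected trades are bounded. Helly's theorem makes $\Gamma(\mathcal K)$ relatively compact, and Schauder's theorem gives $\pi=\Gamma(\pi)$.

\medskip\noindent\textbf{Step 3. The gap.} Each company uses its own copy of $x^\pi_t\one\{t<\tau\}$. Then $\E\pi^i_t=\pi_t$, and
\[
\operatorname{Var}\pi^i_t\le\frac CN\,\E\big[X_0^{2\beta};X_0<Tx_b\big]\le\frac{CV(T)}N.
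\]
We have $\pi^i/\pi\le2/(1-\chi_1^2)$. So \eqref{eq:foc} and independence give, for every deviation $x$,
\[
J(x;\pi^i)-J(x^\pi;\pi^i)\le\av{\pi(x^\pi)^\alpha\,\Psi(\pi^i/\pi)}\le CV(T)/N.
\]

It remains to bound the loss from exit. By \eqref{eq:cost1}, exit does not increase $\cost$. By the strong Markov property and Lemma \ref{lem:basic}(a), the lost revenue is at most
\[
C\av{X^\alpha\one\{t\ge\tau\}}\le C\,\E\big[e^{-r\tau}X_\tau^\alpha\big].
\]
By the same lemma, $X$ stays above $X_\tau/2$ on $[\tau,\tau+1]$ with conditional probability at least $c$. Using stationarity,
\[
c\,\E\big[e^{-r\tau}X_\tau^\alpha\big]\le\av{X^\alpha\one\{X\ge Tx_b/2\}}=\frac1r\E\big[X_0^\alpha;X_0\ge Tx_b/2\big]\le CT^{\alpha-k}.\qedhere
\]
\end{proof}

\subsection{Lower bound for every decentralized profile}

For a decentralized profile let $\bar\pi^i_t=\E\pi^i_t$. By independence, $J(x;\pi^i)=J(x;\bar\pi^i)$ for every $\F^i$-adapted $x$. Hence, for $x=x^i$ and $\pi=\bar\pi^i$, the left sides of \eqref{eq:up} and \eqref{eq:down} are at most the Nash gap.

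A profile could try to make exit attractive by depressing the mean price. The next lemma rules this out by iterated dominance, in the spirit of \cite{Guesnerie}.

\begin{lem}\label{lem:stable}
Assume \eqref{eq:regime}, and consider a decentralized profile with gap $\epsilon\le1$.
\begin{itemize}
\item[(a)] There are deterministic $g^i\ge1$ with $\av{g^i}\le C$ such that, for each fixed $\sigma\in(0,k)$, $\E(x^i_t)^\sigma\le C(g^i_t)^\sigma$.
\item[(b)] As $\epsilon\to0$, $\max_i\av{|\bar\pi^i-1|}\to0$, uniformly in $N$, $\lambda$, $\chi$ and the profile.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $\underline x_t=G_t\min(X_0,\inf_{u\le t}z_u)$ and $b=x-\underline x\ge0$. The state $\underline x$ never buys, and its sales are dominated by those of $x$. Using it as a deviation, \eqref{eq:cost2} gives
\[
(r-\delta)\av b\le\cost(x)-\cost(\underline x)\le1+\av{\bar\pi(x^\alpha-\underline x^\alpha)}\le1+2\av{b^\alpha}.
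\]
Since $\alpha<1$, it follows that $\av b\le C$. Now $x\le X_0G+b$, while $\E X_0^\sigma\le C$ and $\E G_t^\sigma\le1$. Take $g_t=1+\E b_t$.

(b) Take any sequence of games and profiles with $\epsilon\to0$. All limits below are uniform over companies. By (a) with $\max(\alpha,\beta)<\sigma<k$, the families $x^\alpha$ and $x^\beta$ are uniformly integrable for $e^{-rt}dt\otimes\PP$. So is $X^\beta$. For $h\in(0,1)$, consider the statements
\[
P^+(h):\ \av{(\bar\pi^i-1-h)_+}\to0,\qquad P^-(h):\ \av{(1-h-\bar\pi^i)_+}\to0.
\]

Assume $P^+(h)$ and take $\theta=1+h$ in \eqref{eq:up}. Its last term tends to zero, since $(\bar\pi-\theta)_+\le1$ and $x^\alpha$ is uniformly integrable. As $X\ge c$, we get $(Z-1)_+\to0$ in measure. Hence
\[
\av{(x^\beta-\theta X^\beta)_+}=\av{x^\beta\big(1-(Z\vee1)^{-\beta}\big)}\to0.
\]
By \eqref{eq:price} and $\E X_t^\beta=Q\ge c$, this implies $P^-(\chi_1h)$.

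Assume $P^-(h)$, and take $\theta=1-h$ and $\one_A=1$ in \eqref{eq:down}. Its last term is $R\av{(\theta-\bar\pi)_+}\to0$. So $(1-Z)_+\to0$ in measure, and $\av{(\theta X^\beta-x^\beta)_+}\to0$. This implies $P^+(\chi_1h)$.

Finally, $P^+(\chi_1)$ holds by \eqref{eq:price}. Since $\chi_1<1$, both statements hold for arbitrarily small $h$.
\end{proof}

For $2\le s\le y_0$, let $A^i_s=\{s/2\le X^i_0/x_b<s\}$, so that $\PP(A^i_s)\asymp s^{-k}$. If the gap is small compared with $s^{\alpha-k}$, companies of size $s$ must keep their capacity.

\begin{lem}\label{lem:hold}
Assume \eqref{eq:regime}. For each $\vartheta>0$ there is $\varepsilon\in(0,1)$, independent of $N,\lambda,\chi$ and $s$, with the following property. If $2\le s\le y_0$ and a decentralized profile has gap at most $\varepsilon s^{\alpha-k}$, then for every $i$,
\[
\int_1^2\PP\big(x^i_t<X^i_t/2\mid A^i_s\big)\,dt\le\vartheta.
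\]
\end{lem}

\begin{proof}
Use \eqref{eq:down} with $\theta=1$ and $A=A^i_s$. Lemma \ref{lem:basic}(a) gives $\E[\one_AX_t^\alpha]\le Cs^{\alpha-k}$. Therefore
\[
\av{\one_AX^\alpha\one\{x<X/2\}}\le Cs^{\alpha-k}\big(\varepsilon+\av{|\bar\pi-1|}\big).
\]
On $A$ we have $X_t\ge csG_t/\overline G_t$, and $G$ is independent of $A$. So for any $h>0$, the integral in the statement is at most
\[
\int_1^2\PP(G_t/\overline G_t<h)\,dt+Ch^{-\alpha}\big(\varepsilon+\av{|\bar\pi-1|}\big).
\]
Choose $h$ small, and then choose $\varepsilon$ by Lemma \ref{lem:stable}(b).
\end{proof}

\begin{thm}\label{thm:dec}
Assume \eqref{eq:regime}, and let $\kappa=\max(\beta,\,2\beta-\alpha)$. For all $N\ge2$,
\[
\edec\asymp\frac{V\big(y_0\wedge N^{1/\kappa}\big)}N,
\qquad\text{whereas}\qquad
\emf\asymp\frac{V\big(y_0\wedge N^{1/\beta}\big)}N.
\]
\end{thm}

\begin{proof}
The second estimate is Theorem \ref{thm:mfg} with \eqref{eq:H}. Put $T=y_0\wedge N^{1/\kappa}$.

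\medskip\noindent\textbf{Step 1. Upper bound.} If $\alpha\ge1/2$ or $y_0\le N^{1/\kappa}$, the two right sides agree, and we use the MFG profile. Otherwise $N=T^{2\beta-\alpha}$ and $T\ge\sqrt2$. Then $T^{\alpha-k}=T^{2\beta-k}/N\le CV(T)/N$, and Proposition \ref{prop:exit} applies.

\medskip\noindent\textbf{Step 2. Estimates at one scale.} Consider a decentralized profile with gap $\epsilon$. Let $p_0=\min_{1\le t\le2}\PP(G_t\le1/8)$, and take $\varepsilon$ from Lemma \ref{lem:hold} for $\vartheta=p_0/8$. Suppose $2\le s\le y_0$ and $\epsilon\le\varepsilon s^{\alpha-k}$. In the notation of Lemma \ref{lem:dev}, we claim that there are constants $c_1,C_1$, independent of $s$, such that
\begin{equation}\label{eq:scale}
\Lambda\asymp1,\qquad\E Y_j\le C_1,\qquad\PP\big(Y_j\ge c_1s^\beta\mid A^j_s\big)\ge\tfrac12.
\end{equation}

Lemma \ref{lem:hold} also applies at scale $2$. So there is a set $B\subset[1,2]$, of measure at least $3/4$, on which $\PP(x^1_t<X^1_t/2\mid A^1_2)\le p_0/2$. For $t\in B$, the event
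\[
A^1_2\cap\{G^1_t\le1/8\}\cap\{x^1_t\ge X^1_t/2\}
\]
has probability at least $c$. On it, $X^1_0G^1_t\le x_b/4\le x^1_t/2$, so $w_t\ge x^1_t/2$. Hence $\omega\ge c$ on $B$. On the other hand, Lemma \ref{lem:stable}(a) gives $\omega(t)\le Ce^{-rt}(g^1_t)^\alpha$. Thus $\Lambda\asymp1$, and $\E Y_j\le C\av{(g^1)^\alpha(g^j)^\beta}\le C_1$ by H\"older's inequality.

Next let $f_j=\int_1^2\PP(x^j_t<X^j_t/2\mid X^j_0)\,dt$. Since $\vartheta\le1/8$, Markov's inequality gives $\PP(f_j\le1/4\mid A^j_s)\ge1/2$. By Lemma \ref{lem:basic}(a), $\PP(X^j_t\ge cX^j_0\mid X^j_0)\ge3/4$ for $t\le2$. On $A^j_s$ we therefore have $Y_j\ge cs^\beta(9/16-f_j)$. This proves \eqref{eq:scale}.

Fix a constant $s_0\ge2$ with $c_1s_0^\beta\ge4C_1$.

\medskip\noindent\textbf{Step 3. Lower bound when $y_0\ge s_0$.} Set $T'=\max(T,s_0)$ if $k\le2\beta$, and $T'=s_0$ if $k>2\beta$. Then $T'\le y_0$, $(T')^\beta\le CN$, and
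\begin{equation}\label{eq:balance}
V(T)/N\le C(T')^{\alpha-k}.
\end{equation}
For $k<2\beta$, this follows from $V(T)\le CT^{2\beta-k}$ and $N\ge T^{2\beta-\alpha}$. For $k=2\beta$, we have $\beta<1/2<\alpha$, and $V(T)/N\le T^{-\beta}\log T\le CT^{\alpha-2\beta}$. For $k>2\beta$, the function $V$ is bounded.

If $\epsilon>\varepsilon(T')^{\alpha-k}$, then \eqref{eq:balance} gives the lower bound. Otherwise \eqref{eq:scale} holds at every scale in
\[
\mathcal S=\{T',T'/2,T'/4,\dots\}\cap[s_0,\infty).
\]
The events $A^j_s$, $s\in\mathcal S$, are disjoint, and $\PP(Y_j'\le2C_1)\ge1/2$. So, given $A^j_s$, we have $Y_j-Y_j'\ge c_1s^\beta/2$ with probability at least $1/4$. Hence
\[
\E\phi\Big(\frac{Y_j-Y_j'}N\Big)\ge\frac c{N^2}\sum_{s\in\mathcal S}s^{2\beta-k}\ge\frac{cV(T)}{N^2}.
\]
As $V(T)/N\le C$ by \eqref{eq:balance}, Lemma \ref{lem:dev} gives $\epsilon\ge cV(T)/N$.

\medskip\noindent\textbf{Step 4. Lower bound when $y_0<s_0$.} Now $X\asymp1$ and $V(T)\le C$. It suffices to prove $\epsilon\ge c/N$ when $\epsilon$ is below a small constant. Lemma \ref{lem:stable}, with \eqref{eq:up} and \eqref{eq:down} at $\theta=1$, gives $\av{D(x^i/X^i)}\to0$ uniformly as $\epsilon\to0$. Thus $d^i_t=\E|x^i_t-X^i_t|$ satisfies $\av{d^i}\to0$ uniformly.

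Let stars mark the quantities of Lemma \ref{lem:dev} for the MFG profile. The function $x\mapsto x^{-\beta}\min(x,|x-a|)$ has derivative at most $2x^{-\beta}$ in absolute value, so it is $\alpha$-H\"older uniformly in $a$. Therefore
\[
|\omega(t)-\omega^*(t)|\le Ce^{-rt}(d^1_t)^\alpha,\qquad\E\big|(x^j_t)^\beta-(X^j_t)^\beta\big|\le(d^j_t)^\beta.
\]
Recall that $\Lambda^*\asymp1$. By H\"older's inequality, $\Lambda-\Lambda^*\to0$ and $\E|Y_j-Y^*_j|\to0$ uniformly. For small $\epsilon$, \eqref{eq:spread} then gives $\E|Y_j-Y_j'|\ge c$. Jensen's inequality and Lemma \ref{lem:dev} yield $\epsilon\ge c/N$.
\end{proof}

\begin{cor}
Fix all parameters of the original model except $\lambda$, with $\max(\alpha,\beta)<k<2\beta$ and \eqref{eq:a1}. Then, with constants depending on these parameters,
\[
\sup_{0<\lambda<1}\emf\asymp N^{-\frac{k-\beta}\beta},\qquad
\sup_{0<\lambda<1}\edec\asymp
\begin{cases}
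N^{-\frac{k-\beta}\beta},&\alpha\ge1/2,\\[2pt]
N^{-\frac{k-\alpha}{2-3\alpha}},&\alpha<1/2.
\end{cases}
\]
\end{cor}

\begin{proof}
For $\lambda\le1/2$ both gaps are at most $C/N$ by Theorem \ref{thm:mfg}. For $\lambda\ge1/2$ use Theorem \ref{thm:dec}, with $V(T)\asymp T^{2\beta-k}$ and $y_0\to\infty$ as $\lambda\to1$.
\end{proof}

When $\alpha<1/2$, the condition $k<2\beta$ is automatic. The profile with exit then has a strictly faster rate, because $a\mapsto(k-a)/(2\beta-a)$ is decreasing. Even so, its exponent is below $1/2$ whenever $1-\alpha<k<1-\alpha/2$. At $\alpha=1/2$ the best exponent is $1-4\delta/\gamma^2$, which takes every value in $(0,1)$. In that case the interaction is monotone in the sense of \cite{LL}, so monotonicity does not prevent these slow rates.

\section{Conclusion and remarks}

In the stationary market studied here, the bound $O(1/\sqrt N)$ of \cite{CG} improves to $O(1/N)$ for fixed parameters. In general, neither rate is uniform in the degree of irreversibility, because the gap follows the concentration of supply. Under \eqref{eq:regime}, Theorem \ref{thm:dec} gives the order of the best accuracy that companies can reach without observing one another. The MFG solution attains it for all $N$ and $\lambda\ge\lambda_0$ exactly when $\alpha\ge1/2$.

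Several cases remain open. Our lower bounds exclude $k=\alpha$ and are not uniform as $\lambda\to0$, and we have not determined $\edec$ for $k\le\max(\alpha,\beta)$. It would also be interesting to know how much the gap falls when every company may observe a few of its largest opponents.

\begin{thebibliography}{CDGL22}

\bibitem[ABF23]{ABF}
R.~A\"id, M.~Basei, and G.~Ferrari.
A stationary mean-field equilibrium model of irreversible investment in a two-regime economy.
arXiv:2305.00541, 2023.

\bibitem[AE96]{AE}
A.~B. Abel and J.~C. Eberly.
Optimal investment with costly reversibility.
\emph{Review of Economic Studies}, 63, 1996.

\bibitem[BSW80]{BSW}
V.~E. Bene\v{s}, L.~A. Shepp, and H.~S. Witsenhausen.
Some solvable stochastic control problems.
\emph{Stochastics}, 4, 1980.

\bibitem[CDF23]{CDF}
H.~Cao, J.~Dianetti, and G.~Ferrari.
Stationary discounted and ergodic mean field games with singular controls.
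\emph{Mathematics of Operations Research}, 48, 2023. arXiv:2105.07213.

\bibitem[CDGL22]{CDGL}
L.~Campi, T.~De Angelis, M.~Ghio, and G.~Livieri.
Mean-field games of finite-fuel capacity expansion with singular controls.
\emph{Annals of Applied Probability}, 32, 2022.

\bibitem[CG22]{CG}
H.~Cao and X.~Guo.
MFGs for partially reversible investment.
\emph{Stochastic Processes and their Applications}, 150, 2022. arXiv:1908.10916.

\bibitem[CGL22]{CGL}
H.~Cao, X.~Guo, and J.~S. Lee.
Approximation of $N$-player stochastic games with singular controls by mean field games.
arXiv:2202.06835, 2022.

\bibitem[Gab11]{Gabaix}
X.~Gabaix.
The granular origins of aggregate fluctuations.
\emph{Econometrica}, 79, 2011.

\bibitem[GP05]{GP}
X.~Guo and H.~Pham.
Optimal partially reversible investment with entry decision and general production function.
\emph{Stochastic Processes and their Applications}, 115, 2005.

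\bibitem[Gue92]{Guesnerie}
R.~Guesnerie.
An exploration of the eductive justifications of the rational-expectations hypothesis.
\emph{American Economic Review}, 82, 1992.

\bibitem[HMC06]{HMC}
M.~Huang, R.~P. Malham\'e, and P.~E. Caines.
Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle.
\emph{Communications in Information and Systems}, 6, 2006.

\bibitem[HY21]{HY}
M.~Huang and X.~Yang.
Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria.
arXiv:2107.09168, 2021.

\bibitem[Kab99]{Kabanov}
Yu.~M. Kabanov.
Hedging and liquidation under transaction costs in currency markets.
\emph{Finance and Stochastics}, 3, 1999.

\bibitem[LL07]{LL}
J.-M. Lasry and P.-L. Lions.
Mean field games.
\emph{Japanese Journal of Mathematics}, 2, 2007.

\bibitem[RS11]{RS}
F.~Riedel and X.~Su.
On irreversible investment.
\emph{Finance and Stochastics}, 15, 2011.

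\bibitem[WBV08]{WBV}
G.~Y. Weintraub, C.~L. Benkard, and B.~Van Roy.
Markov perfect industry dynamics with many firms.
\emph{Econometrica}, 76, 2008.

\bibitem[YGH24]{YGH}
B.~Yardim, A.~Goldman, and N.~He.
When is mean-field reinforcement learning tractable and relevant?
In \emph{Proceedings of AAMAS}, 2024. arXiv:2402.05757.

\end{thebibliography}
\end{document}
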